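\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On the Size of Resolution Proofs for the\\ Erd\H{o}s Discrepancy Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For every $C$, every long enough $\pm1$ sequence has a homogeneous arithmetic progression whose sum exceeds $C$ in absolute value. SAT solvers found the exact length for $C=2$, with a certificate of 13GB, and it has been suggested that this approach cannot be taken much further. In this paper, we prove an asymptotic form of this prediction. For the encoding behind that certificate, which stores partial sums in binary, and for all large $C$, every resolution refutation has at least $2^{2^{cC}}$ clauses, whatever the length of the sequence. Here $c>0$ is an absolute constant. Resolution-based solvers therefore need doubly exponential time on these formulas. When partial sums are stored in an arbitrary code of $O(\log C)$ bits, we obtain the bound $2^{2^{\Omega(C/\log C)}}$. With one variable per value of a partial sum, we obtain $2^{2^{cC}}$ for tree-like resolution. The results concern general sequences, and not the completely multiplicative variant.
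\end{abstract}

\section{Introduction}

A basic question of discrepancy theory is how evenly two colors can be spread over all the members of a family of sets. For arithmetic progressions in $\{1,\dots,n\}$, Roth \cite{roth} showed that an imbalance of order $n^{1/4}$ is unavoidable. Erd\H{o}s \cite{erdos} asked about the much smaller family of homogeneous arithmetic progressions (HAPs) $(d,2d,\dots,md)$. For a $\pm1$ sequence $x$, write
\[
X_d(m)=x_d+x_{2d}+\dots+x_{md}.
\]
Let $\mathcal E_1(C)$ be the least $n$ such that every sequence of length $n$ has $|X_d(m)|>C$ for some $md\le n$.

Tao \cite{tao} proved that $\mathcal E_1(C)$ is always finite. Sequences derived from the character modulo $3$ show that it grows at least exponentially \cite{bcc,lgs}, and the best upper bound that we know of is doubly exponential in a power of $C$ \cite{mcnamara}. Exact values beyond $C=1$ have come from SAT solvers. Konev and Lisitsa \cite{kl} proved $\mathcal E_1(2)=1161$ with a 13GB certificate, and asked for a compact proof. Le Bras, Gomes and Selman \cite{lgs} treated completely multiplicative sequences for $C=3$ with a 335GB certificate (see also \cite{kl2}). They also showed that $\mathcal E_1(4)$ exceeds one million, and suggested that larger values of $C$ may lie beyond this approach.

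Long sequences only show that the formula must have exponential size. They leave open that it has a short refutation which solvers fail to find. They also leave open that a much larger $n$ gives an easier formula, as happens when pigeons are added to the pigeonhole principle \cite{bp}. In this paper, we show that no choice of $n$ gives a refutation of less than doubly exponential size. We denote by $\mathbf{EDP}^\gamma_1(n,C)$ the automaton encoding of \cite{kl,lgs}, in which each partial sum is stored by means of a code $\gamma$.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that the following holds for all large $C$ and all $n$. If $\gamma$ is a standard binary code, such as the sign-and-magnitude code of \cite{kl}, then every resolution refutation of $\mathbf{EDP}^\gamma_1(n,C)$ has at least $2^{2^{cC}}$ clauses. If $\gamma$ is any code with $O(\log C)$ bits, then every resolution refutation has $2^{2^{\Omega(C/\log C)}}$ clauses.
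\end{theorem}

\begin{theorem}\label{tree}
There is an absolute constant $c>0$ such that, for all large $C$, all $n$, and every code $\gamma$ with at most $2C+1$ bits, every tree-like resolution refutation of $\mathbf{EDP}^\gamma_1(n,C)$ has at least $2^{2^{cC}}$ clauses.
\end{theorem}

A run of a standard clause-learning solver yields a resolution refutation of size polynomial in its running time \cite{bks}. Theorem~\ref{main} thus bounds the running time of such a solver, whatever its branching, learning and restart policies.

Resolution lower bounds are known for other natural statements, such as Ramsey's theorem \cite{pudlakramsey} and the associativity of multiplication \cite{liew}. We know of no earlier one for the discrepancy problem. The size--width relation \cite{bsw} does not give Theorem~\ref{main}, because the number of variables is unrestricted. Raz \cite{raz} and Razborov \cite{razborov} overcame the same difficulty for the weak pigeonhole principle, and theirs is the closest earlier work. Lemmas~\ref{filter} and~\ref{poly} below adapt the two halves of Razborov's pseudo-width method, for which see also \cite{rnrs}. We view a refutation as a game, following Pudl\'ak \cite{pudlak}.

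Two further difficulties are specific to HAPs. First, changing a term in order to repair the HAP of difference $d$ disturbs every HAP whose difference divides $d$. We cancel this disturbance by further changes with M\"obius signs, placed in Thue--Morse order. Second, a term lies in an unbounded number of HAPs, so the changes cannot be shared out among the HAPs in advance. We control their side effects by an invariant that depends on the order in which they were made.

The next section defines the formulas. We then describe the structured assignments used to falsify the clauses of a short refutation, and give the rules for modifying them. The section after that proves the two theorems.

\section{Problem Formulation}

A \emph{code} with $v$ bits is an injective map $\gamma:\{-C,\dots,C\}\to\{0,1\}^v$. A \emph{standard binary code} either writes the sign of a state $\sigma$ and the binary digits of $|\sigma|$, or writes the binary digits of $(\sigma+\sigma_0)\bmod 2^v$ for a fixed $\sigma_0$. The variable $p_a$ stands for $x_a=+1$. For $0\le m\le n/d$, the $v$ \emph{state variables} $s^{(m,d)}$ stand for the bits of $\gamma(X_d(m))$.

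\begin{definition}[$\mathbf{EDP}^\gamma_1(n,C)$]
The formula consists of
\begin{enumerate}
\item[(i)] all clauses on $s^{(0,d)}$ that are satisfied by $\gamma(0)$, and
\item[(ii)] all clauses on $s^{(m-1,d)},p_{md},s^{(m,d)}$ that are satisfied whenever these variables encode $\sigma,\xi,\sigma+\xi$, where $\xi=\pm1$, $|\sigma|\le C$, $|\sigma+\xi|\le C$ and $\sigma\equiv m-1\pmod2$.
\end{enumerate}
\end{definition}

Once their overflow variable is set to false, the encodings of \cite{kl,lgs} for general sequences consist of such clauses. Lower bounds for our formula therefore apply to them.

A \emph{resolution refutation} derives the empty clause by repeatedly inferring $D\vee D'$ from $D\vee z$ and $D'\vee\bar z$. It is \emph{tree-like} if each derived clause is used at most once.

We need only one property of the code. The \emph{radius} of a bit, for a given parity, is the least $r$ such that the bit takes both values on the states of that parity in $[-r,r]$. It is infinite if there is no such $r$.

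\begin{definition}[Margin]
A code has margin $K$ if there is an integer $B$, with $K\le B\le C-K$, such that no radius lies in $(B-K,B+K]$.
\end{definition}

A code with $v$ bits has at most $2v$ radii, so it has margin $\lfloor C/(4v+2)\rfloor$. A standard binary code has only $O(1)$ distinct radii in $(C/2,C]$, so it has margin $\Omega(C)$. Indeed, for sign and magnitude, each finite radius is within $1$ of a power of two. For the other codes, a bit of weight at most $C/4$ has radius infinite or at most $C/2$. The remaining bits change only where $\sigma+\sigma_0$ crosses a multiple of the least power of two above $C/4$.

Both theorems will follow from one statement.

\begin{proposition}\label{prop}
There is an absolute constant $c_0$ with the following property. Let $w$ be a large even integer, and let $C\le w$ and $K\ge c_0\log w$ be integers.
\begin{enumerate}
\item[(a)] If $\gamma$ has margin $K$, then $\mathbf{EDP}^\gamma_1(n,C)$ has no resolution refutation with at most $2^w$ clauses.
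\item[(b)] If $2K\le C$, then for any $\gamma$ it has no resolution refutation with at most $2^w$ clauses, each having at most $w$ literals.
\end{enumerate}
\end{proposition}

\section{Streamlined Assignments}

We fix a refutation that contradicts Proposition~\ref{prop}. We may assume that all its clauses are used, so that it mentions at most $2^w$ variables. The \emph{record} of one of its clauses is the set of the negations of its literals. We will walk from the empty clause back to a clause of the formula, while maintaining an assignment that makes the current record true. The contradiction will be that this assignment satisfies the last clause.

In case (a), fix $B$ as in the definition of margin. A state variable in $s^{(m,d)}$ is \emph{idle} if its radius for the parity of $m$ exceeds $B+K$. It then takes a single value on the states of that parity in $[-B-K,B+K]$, and we always give it this value. In case (b), put $B=K$ and call no variable idle.

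With $A$ a large absolute constant, we set
\[
\begin{gathered}
I=4w,\qquad W=w^5,\qquad u=w^6,\qquad y=u^{18},\qquad k=y^{26},\\
g=k/(2I),\qquad \ell=k^A,\qquad L=y^4\ell,\qquad T=Ly^{3\log_2y}.
\end{gathered}
\]
Thus $\log L=O(\log w)$ and $\log T=O(\log^2w)$. Implied constants in the proof of Proposition~\ref{prop} are absolute.

As in the streamlined search of \cite{lgs}, our sequences stay close to the improved Walters sequence $f$. This is the completely multiplicative sequence with $f(3)=-1$ and $f(a)=\pm1$ for $a\equiv\pm1\pmod3$. Its values at the non-multiples of $3$ alternate. By induction, the sum of $f$ over $N$ consecutive terms of any HAP is at most $1+\lceil\log_3N\rceil$ in absolute value. We work with infinite sequences, as the terms beyond $n$ do no harm.

We use the following form of Razborov's filter lemma twice.

\begin{lemma}\label{filter}
Let each record $R$ be given integers $r^R_j$, where $j$ runs over at most $2^{3w}$ indices. There are $\theta_j\in\{1,\dots,I\}$ such that, for every $R$, if fewer than $W$ indices have $r^R_j>\theta_j$, then at most $14W$ indices have $r^R_j\ge\theta_j$.
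\end{lemma}

\begin{proof}
Choose the $\theta_j$ independently, with $\Pr[\theta_j=i]=2^{i-1}/(2^I-1)$. For every integer $r$,
\[
\Pr[\theta_j\le r]\le3\Pr[\theta_j<r]+1/(2^I-1).
\]
Fix $R$. If the first count has mean at least $2W$, then it is below $W$ with probability at most $e^{-W/4}$, by Chernoff's bound. Otherwise the second count has mean at most $7W$, and exceeds $14W$ with probability at most $e^{-7W/3}$. Take a union bound over the records. \qed
\end{proof}

\paragraph{Prefixes and blocks.}
For each difference $e$ that occurs in the refutation, let $r^R_e=\lceil m/L\rceil-1-I$, where $m$ is largest such that $R$ has a non-idle literal on $s^{(m,e)}$. Put $r^R_e=0$ if there is no such literal. Apply Lemma~\ref{filter} and set $i_e=I+\theta_e$. For all other $e$, set $i_e=2I$.

The \emph{prefix} of $e$ is $\{em:1\le m\le i_eL\}$. For $i\ge i_e$, the \emph{block} $(e,i)$ has difference $e$ and interval $[eiL,e(i+1)L]$. Its \emph{points} are the $em$ with $iL<m\le(i+1)L$, and the state variables for these $m$ \emph{belong} to it. We call $(e,i_e)$ a \emph{first} block and the others \emph{later} blocks. We also count the prefix of $e$ among the points of the first block, but this does not affect the interval of the block or the variables that belong to it.

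Let $\mathcal F(R)$ be the set of blocks to which some non-idle variable of $R$ belongs. We call $R$ \emph{wide} if $\mathcal F(R)$ contains at least $W$ later blocks. If $R$ is not wide, then $|\mathcal F(R)|\le15W$ by the choice of the $i_e$. In case (b), no record is wide.

\paragraph{Cells and options.}
A \emph{cell} of difference $d$ is an interval $[dj\ell,d(j+1)\ell]$, where $j$ is an integer with $j\ell\ge i_dL$. We change $f$ only at points selected as follows.

\begin{lemma}\label{options}
Cut a cell of difference $d$ into $k$ equal parts. One can choose a pair $\{dm,d(m+2)\}$ with $m\equiv2\pmod3$ in the interior of each part, so that the $2k$ numbers $m$ and $m+2$ are pairwise coprime.
\end{lemma}

\begin{proof}
By Brun's sieve \cite[Ch.~2]{hr}, there is an absolute $A_0$ such that every interval of length $H\ge z^{A_0}$ contains $\Omega(H/\log^2z)$ integers $m$ for which $m(m+2)$ has no prime factor up to $z$. Take $z=k^3$, and choose such an $m$ uniformly and independently for each part. Then $m$ is odd and $m\equiv2\pmod3$. Two given numbers from different parts have a common prime factor with probability
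\[
O\Big(\log^4k\sum_{k^3<q<\ell}(1/q+k/\ell)^2\Big)=O(k^{-3}\log^4k).
\]
There are fewer than $4k^2$ such pairs. \qed
\end{proof}

These $k$ pairs are the \emph{options} of the cell. The \emph{span} of an option is $[dm,d(m+2)]$. Note that $f$ takes opposite values at its two points. A cell of difference $d$ is \emph{near} $e$ if $e\mid d$ and $d<eL$. The options of a cell of difference $d$ have the following properties.
\begin{enumerate}
\item[(O1)] An interval of length $\lambda$ meets at most $\lambda k/(d\ell)+2$ of their spans.
\item[(O2)] If $e\nmid d$, then at most one of their points is a multiple of $e$.
\item[(O3)] If $e\mid d$, then none of their points is in the prefix of $e$.
\item[(O4)] If the cell is not near $e$, then at most two options have a point in a given block of difference $e$.
\item[(O5)] For each integer $G\ge1$, only $O(\log w)$ of their points are multiples of an integer $e\nmid d$ of the form $e=G/\nu$ with $\nu\le2IL$ a positive integer.
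\end{enumerate}
Property (O1) is clear, and (O2) follows from coprimality. For (O3), note that $m>i_dL>IL$. This settles $e=d$, and otherwise $dm/e>2IL\ge i_eL$. Property (O4) follows from the first three, since a block has length at most $d$ when $d\ge eL$.

For (O5), let $G_0=G/\gcd(G,d)$. If $dm$ is such a point, then $G_0\mid\nu m$ and $G_0\nmid\nu$, so $\gcd(m,G_0)>1$. Fix one such pair $(m,\nu)$. For the other points $dm'$, the numbers $\gcd(m',G_0)>1$ are pairwise coprime and all divide $\nu$. There are at most $\log_2\nu$ of them.

\paragraph{Heavy cells.}
A literal is \emph{plain} if its variable is some $p_a$, or a non-idle variable in $s^{(m,e)}$ with $m\le i_eL$. Its \emph{support} is $\{a\}$ in the first case, and the prefix of $e$ in the second. Plain literals will always be evaluated from the sequence and its true partial sums.

Let $Z(R)$ be the set of points $a$ such that some plain literal of $R$ is true for $f$, but becomes false when the single term $f(a)$ is flipped. An option is \emph{blocked} by $R$ if it meets $Z(R)$. By (O2) and (O3), one literal blocks at most one option in each cell.

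The sets $Z(R)$ contain at most $2^w\cdot2IL$ points in all. Two points from the options of a cell determine that cell, since their gcd is its difference. Hence at most $2^{3w}$ cells ever have two blocked options. Apply Lemma~\ref{filter} to these cells $Q$, where $r_Q^R$ is the number of blocked options divided by $g$ and rounded down. For the other cells, put $\theta_Q=1$.

A cell $Q$ is \emph{heavy} for $R$ if at least $\theta_Qg$ of its options are blocked, and \emph{super-heavy} if at least $(\theta_Q+1)g$ are. We call $R$ \emph{dense} if it has at least $W$ super-heavy cells. A record that is not dense has at most $14W$ heavy cells.

Number the options of each cell from $1$ to $k$, and put $D_Q=k-\theta_Qg-g/2$.

\begin{lemma}\label{poly}
There is a nonzero real polynomial $P$ in finitely many variables $z_Q$, of degree less than $D_Q$ in $z_Q$, with the following property. If $R$ is dense, and the variable of each super-heavy cell is replaced by an option not blocked by $R$, then $P$ becomes the zero polynomial.
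\end{lemma}

\begin{proof}
Use one variable for each cell to which we applied Lemma~\ref{filter}. The polynomials with these degree bounds form a space of dimension $D=\prod D_Q$. A super-heavy cell has at most $D_Q-g/2\le(1-1/(4I))D_Q$ unblocked options. So a dense record imposes at most $(1-1/(4I))^WD$ homogeneous linear conditions. Finally, $2^w(1-1/(4I))^W<1$. \qed
\end{proof}

\section{Construction Rules}

In this section, we describe how $f$ is modified. Each block $(e,i)$ has a prescribed \emph{entry value} $b_{e,i}$. It is $0$ for a first block, and an even integer in $[-B,B]$ for a later block. Each block also has an \emph{active half}, which is the left or the right half of its interval. These data are chosen in Lemma~\ref{wide}.

Given a sequence $x$, the \emph{value} of a position $(m,e)$ is $X_e(m)$ if $m\le i_eL$. Otherwise it is the entry value of its block, plus the sum of $x$ over the points of that block up to $em$. Non-idle state variables are read from the code of this value. We will do so only at positions whose value lies in $[-C,C]$. The block $(e,i)$ is \emph{balanced} if the sum of $x$ over its points is $b_{e,i+1}-b_{e,i}$. Both of these numbers are always even.

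\paragraph{Clouds, pins and decoys.}
Cut the interval of each block of difference $d$ into $y$ closed \emph{slots} of length $dL/y$. List the squarefree divisors $t$ of $d$ whose prime factors are at most $y$. Put $t$ before $t'$ when the largest prime dividing exactly one of them divides $t'$. In each slot, lay out in this order one \emph{room} for each $t$, namely an interval of length $2^{\omega(t)}y\ell d/t$, where $\omega(t)$ is the number of prime factors of $t$. The rooms fit, because
\[
y\ell d\prod_{q\le y,\ q\text{ prime}}(1+2/q)\le y^3\ell d=dL/y.
\]
The room of $t$ contains at least $y-1$ cells of difference $d/t$. If $2^{\omega(t)}\le y^3$, one of them is selected, again in Lemma~\ref{wide}. The other rooms stay empty.

A \emph{configuration} is a finite collection of objects, ordered by age, of three types.
\begin{itemize}
\item A \emph{cloud} of a block is a slot in its active half, together with a sign $\varepsilon$. Its span is the slot, its difference is that of the block, and its cells are the selected cells of the slot.
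\item A \emph{pin} is attached to one cell of one cloud, say the cell in the room of $t$. It consists of an option of this cell, and flips the point $a$ of the option for which $-f(a)=\varepsilon\mu(t)$, where $\mu$ is the M\"obius function. A cloud has at most one pin for each of its cells.
\item A \emph{decoy} is an option of some cell, and flips both of its points. It has the span of the option and the difference of the cell. A cell has at most one decoy.
\end{itemize}
The sequence $x$ is $f$ with these points flipped. Clouds serve to balance blocks. A cloud has too many cells for us to pin them all, so pins are added only when needed. Decoys serve to keep the walk away from dense records.

We require every configuration to obey three rules. Each rule compares an object with older ones, and so survives the deletion of objects.
\begin{enumerate}
\item[(S1)] The span of a cloud of difference $d$ is disjoint from the spans of all older clouds of difference at most $d\sqrt y$. The same holds for decoys.
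\item[(S2)] For a cloud of difference $d$, fewer than $u^5$ older clouds have their left end within $dL/u^4$ of its left end. For a decoy of difference $d$, fewer than $y^{12}/u^2$ older decoys have their left end within $dL/y^5$ of its left end.
\item[(S3)] Let $a$ be flipped in a cell of difference $d$, and let $a',a''$ be flipped by older objects, possibly with $a'=a''$. Then $|a-a'|>d$. Moreover, $a$ is not a multiple of any integer $e\nmid d$ of the form $\gcd(a',a'')/\nu$ with $\nu\le2IL$ a positive integer.
\end{enumerate}

Consider a block $\beta$ of difference $e$. A flipped point of $\beta$ is \emph{near} if its cell is near $e$, and is a \emph{stray} otherwise. A cell \emph{lies over} $\beta$ if it is near $e$ and meets the interval of $\beta$. The block is \emph{ready} if every cell of a cloud that lies over it is pinned.

On a run of consecutive points of $\beta$, the sum of $x-f$ splits into two parts. The first comes from the clouds of $\beta$ itself, each of which contributes $2\varepsilon$ through its pin for $t=1$ if that pin is in the run. The second is a sum of \emph{terms}: one for the near pins of each other cloud, one for the near points of each decoy, and one for each stray.

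\begin{lemma}\label{structure}
Let $\beta$ be a block of difference $e$.
\begin{enumerate}
\item[(a)] The prefix of $e$ contains at most one flipped point. At most three pins and decoys have strays in $\beta$.
\item[(b)] A cloud or decoy of difference $d$ with a near point in $\beta$ has $e\mid d$ and $d<eT$. Only $O(\log w)$ such objects contain a given real number in their span.
\item[(c)] Let $\beta$ be ready, and let $J=(\alpha,\alpha']$ lie in its interval. Every term on $J$ is at most $4$ in absolute value. The term from the near points of a cloud or decoy is zero, unless its span contains $\alpha$ or $\alpha'$.
\item[(d)] If every block has at most $w$ clouds, then at most $2u^5$ clouds and at most $2y^{12}/u^2$ decoys have flipped points in $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (O3), a flipped point in the prefix comes from a cell with $e\nmid d$. Two such points come from different objects, by (O2). The younger one then violates (S3) with $a'=a''$.

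Now suppose that three objects have strays $a,a',a''$ in the interval of $\beta$. Let $a$ be the youngest, from a cell of difference $d$. If $e\mid d$, then $d\ge eL\ge|a-a'|$. If $e\nmid d$, then $\gcd(a',a'')$ is a multiple of $e$ and is at most $|a'-a''|\le eL$. Both cases contradict (S3).

(b) A selected cell has $t\le y^{3\log_2y}$, which gives the first claim. By (S1), two clouds, or two decoys, whose spans meet have differences in a ratio greater than $\sqrt y$. Finally, $\log T/\log y=O(\log w)$.

(c) This is clear for strays and decoys. Consider a cloud of another block that has a near pin in $J$. Its difference $d$ is a proper multiple of $e$, and only the $t$ dividing $d/e$ can give near pins.

Suppose that the room of such a $t$ lies in $[\alpha,\alpha']$. Then $2^{\omega(t)}y\ell d/t\le eL\le Ld/t$. So $2^{\omega(t)}\le y^3$ and $d/t<eL$. The room therefore has a selected cell, which lies over $\beta$ and is pinned. It follows that the $t$ with a near pin in $J$ are consecutive among the listed divisors of $d/e$.

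Unless $1$ is the only listed divisor of $d/e$, these divisors come in adjacent pairs $t,qt$, where $q$ is the least prime factor of $d/e$. Hence the term, which is $2\varepsilon\sum\mu(t)$ over a consecutive run, is at most $4$ in absolute value. If the slot contains neither $\alpha$ nor $\alpha'$, then it lies in $J$. In that case $1<d/e\le y$, and the term is $2\varepsilon\sum_{t\mid d/e}\mu(t)=0$.

(d) By (a) and (b), all but $O(\log w)$ of these objects have $e\mid d$ and have their span inside the interval of $\beta$. This interval meets at most three blocks and at most $y^4+2$ cells of each such difference $d$. So at most $3wu^4$ of the clouds have $d\le u^4e$, and at most $y^{10}$ of the decoys have $d\le y^5e$. Applying (S2) to the youngest one shows that there are at most $u^5$ other clouds and at most $y^{12}/u^2$ other decoys. \qed
\end{proof}

We now choose $c_0$. By Lemma~\ref{structure} and the bound on the sums of $f$, we can ensure that, on every run of consecutive points of a ready block,
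\begin{equation}\label{small}
\Big|\sum f\Big|+\sum|\text{terms}|\le K/4.
\end{equation}

\paragraph{Choosing the entry values.}
For each wide record $R$, fix $W/2$ later blocks in $\mathcal F(R)$ whose indices $i$ have the same parity. These are its \emph{witness blocks}. In each of them, fix a non-idle literal of $R$, say at position $(m,e)$ in the block $(e,i)$. Its \emph{stretch} is $(eiL,em]$ if $m\le(i+\frac12)L$, and is $(em,e(i+1)L]$ otherwise. The endpoints of the stretches are the \emph{marks} of $R$. There are at most $W$ of them.

A cloud \emph{hits} $R$ if its span contains a mark. A pin or decoy \emph{hits} $R$ if the span of its option contains a mark, or if its option has a point in a witness block whose difference its cell is not near.

\begin{lemma}\label{wide}
The selected cells, entry values and active halves can be chosen so that the following holds for every wide record $R$ and every configuration. If the witness blocks of $R$ are ready and balanced, and $R$ is hit by at most $w+1$ clouds and by at most $w+1$ pins and decoys, then not all literals of $R$ are true.
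\end{lemma}

\begin{proof}
Call a slot \emph{relevant} to $R$ if it contains a mark, and its difference $d$ satisfies $e\mid d$ and $d<eT$ for the difference $e$ of some witness block. There are at most $W^2T$ relevant slots.

Select the cell in each room uniformly and independently. In a given slot, the expected number of selected cells that contain a mark of $R$ is at most $2W/(y-1)\le1/w$. So there are $w$ or more such cells with probability at most $w^{-w}$. Since $2^wW^2Tw^{-w}<1$, we can fix the cells so that this never happens in a relevant slot.

For a stretch $J$, let $F_J$ be the sum of $f$ over the points of its block in $J$, and let $E_J$ be the sum of the terms on $J$. By Lemma~\ref{structure}(b,c), every nonzero term comes from a pin or decoy that hits $R$, or from a cloud in a relevant slot. Hence the vector $(E_J)$ is determined by the following data.
\begin{itemize}
\item For each cloud in a relevant slot: the slot, the sign, and the pins, if any, in its fewer than $w$ cells that contain a mark. Any other cell of the cloud that is near the difference of $J$ is either disjoint from $J$ or inside it. In the latter case it is pinned, and contributes $2\varepsilon\mu(t)$.
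\item For each pin or decoy that hits $R$: its type, its flipped points in witness blocks, and the difference of its cell if the cell is near the difference of some witness block.
\end{itemize}
These data take at most $\exp(O(w\log T+w^2\log k))\le e^{w^3}$ values. The resulting list of vectors does not depend on the entry values or on the active halves. By \eqref{small}, we need only consider vectors with even entries and $|F_J+E_J|\le K/4$.

Now choose the entry values of the later blocks, and the active halves, uniformly and independently. Fix $R$, a vector in the list, and a witness block $(e,i)$. The chosen variable is not idle, so its radius is at most $B-K$. The chosen literal is therefore false for some state $\sigma\equiv m\pmod2$ with $|\sigma|\le B-K$.

With probability $1/2$, the stretch $J$ is in the half that is not active. The value of $(m,e)$ is then $b_{e,i}+F_J+E_J$ for a left stretch. For a right stretch it is $b_{e,i+1}-F_J-E_J$, since the block is balanced. In either case, one even integer in $[-B,B]$ makes this value equal to $\sigma$. So the literal is false with probability at least $1/(4w)$. These events are independent for the $W/2$ witness blocks, since no two of them are consecutive. Finally, $2^we^{w^3}(1-1/(4w))^{W/2}<1$. \qed
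\end{proof}

\paragraph{Limiting the number of hits.}
A plain literal is \emph{unusual} if it is false for $f$. If some set of at most $2y^{12}$ points meets the supports of all the unusual literals of $R$, let $U(R)$ be the union of these supports. Otherwise let $U(R)$ be empty. In any cell, only $O(y^{12}\log w)$ options meet $U(R)$. Indeed, a prefix that contains a given point $G$ has difference $G/\nu$ with $\nu\le2IL$, so (O3) and (O5) apply.

Put $h=w+1$. We consider at most $2^h$ \emph{tests}. Each wide record is a test, with hits defined as above. Each set $U(R)$ is also a test, which is hit by the pins and decoys whose option meets it. We treat clouds as one kind of object, with $M=u^8$, and pins and decoys together as a second kind, with $M=y^{12}$. Our last rule is the following.
\begin{enumerate}
\item[(S4)] For each object and each $0\le j\le h$, at most $2^{h-j}/(2M)$ tests are hit both by this object and by at least $j$ older objects of its kind.
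\end{enumerate}
This rule also survives deletions. That is essential, because the walk may discard and replace an object a very large number of times.

\begin{lemma}\label{age}
Suppose that there are at most $M$ objects of one kind, and that they obey (S4). Then no test is hit by more than $h$ of them. Moreover, given candidates for a new object of this kind, such that each test is hit by at most $r$ candidates, at most $2Mr(h+1)$ candidates violate (S4).
\end{lemma}

\begin{proof}
Let $N_j$ be the number of tests hit by at least $j$ of the objects. We have $N_0\le2^h$. For $1\le j\le h+1$, charge each such test to the youngest object that hits it. This gives $N_j\le M\cdot2^{h-j+1}/(2M)=2^{h-j}$, and in particular $N_{h+1}=0$. For fixed $j\le h$, the candidates hit these $N_j$ tests at most $r2^{h-j}$ times in total. So at most $2Mr$ candidates hit more than $2^{h-j}/(2M)$ of them. \qed
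\end{proof}

\section{Results}

We now carry out the walk. Besides a configuration that obeys (S1)--(S4), we maintain a set $\mathcal F$ of \emph{frozen} blocks, in which the sequence may not change.

Freezing a block gets in the way of later work on HAPs whose difference is a small multiple of its own, so we do this work beforehand. A cell of difference $d$ is \emph{covered} by a block of difference $e$ if it lies over the block and $d\le y^5e$. A block covers at most $y^{10}$ cells. Let $\mathcal B(\mathcal F)$ be the set of blocks, of any difference $d$, whose interval meets that of a frozen block of difference $e$ with $e\mid d$ and $d\le u^4e$. Then $\mathcal F\subseteq\mathcal B(\mathcal F)$ and $|\mathcal B(\mathcal F)|\le3u^4|\mathcal F|$. A block is \emph{protected} if it is in $\mathcal B(\mathcal F)$ or has a cloud. In Step~1 below, we also protect blocks that are about to enter $\mathcal B(\mathcal F)$.

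At all times there will be at most $u$ frozen blocks, $2u^8$ protected blocks, $u^8$ clouds, and $y^{12}$ pins and decoys. The next two lemmas assume these bounds, and refer to a record $R$ that is not dense.

\begin{lemma}\label{addpin}
Let $Q$ be a cell with at most $\theta_Qg$ blocked options.
\begin{enumerate}
\item[(a)] If $Q$ is an unpinned cell of a cloud, then it can be pinned.
\item[(b)] If $Q$ has no decoy and is not covered by a frozen block, then it can be given a decoy that has no point in a frozen block, and whose span contains no endpoint of a protected block. If $P$ remains nonzero when the options of the existing decoys are substituted, then we can preserve this.
\end{enumerate}
In both cases the new object obeys (S1)--(S4), uses an unblocked option, and has no stray in a protected block.
\end{lemma}

\begin{proof}
There are at least $D_Q+g/2$ unblocked options. Fewer than $D_Q$ values of $z_Q$ can turn a nonzero polynomial of degree less than $D_Q$ in $z_Q$ into zero. This leaves at least $g/2=k/(16w)$ options. The other requirements exclude the following numbers of options.
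\begin{itemize}
\item Rule (S1) excludes $O(y^{12})$, by (O1).
\item Rule (S2) excludes $O(u^2k/y)$, since each older decoy is within the stated distance of $O(k/y)$ options.
\item Rule (S3) excludes $O(y^{24}\log w)$, by (O1) and (O5).
\item Rule (S4) excludes $O(wy^{24}\log w)$, by Lemma~\ref{age}. Indeed, a wide record is hit by $O(W)$ options, by (O1) and (O4), and a set $U(R)$ by $O(y^{12}\log w)$.
\item Strays in protected blocks, and endpoints of these blocks, exclude $O(u^8)$.
\item In case (b), near points in frozen blocks exclude $O(uk/y)$. A frozen block that $Q$ lies over does not cover $Q$, so its length is less than $1/y$ times that of $Q$.
\end{itemize}
The total is $O(u^2k/y)=o(k/w)$. \qed
\end{proof}

\begin{lemma}\label{addcloud}
Let $\beta\notin\mathcal B(\mathcal F)$ be a block of difference $d$. It can be given a cloud of either sign that obeys (S1)--(S4), whose span contains no endpoint of a protected block or of a heavy cell, and whose span is disjoint from the intervals of all frozen blocks of difference dividing $d$.
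\end{lemma}

\begin{proof}
The active half has $y/2$ slots. Rule (S1) excludes at most $u^8(\sqrt y+2)$ of them, and (S2) at most $u^3(2y/u^4+1)$. Rule (S4) excludes $O(u^8Ww)$, and the endpoints exclude $O(u^8)$. If a frozen block of difference $e\mid d$ meets $\beta$, then $d>u^4e$, so it meets at most $y/u^4+2$ slots. The total is $O(y/u)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop}]
When the walk is at a clause with record $R$, we maintain the following invariants.
\begin{enumerate}
\item[(I1)] $R$ is neither wide nor dense, $\mathcal F=\mathcal F(R)$, and all literals of $R$ are true.
\item[(I2)] All protected blocks are ready, and all blocks of $\mathcal B(\mathcal F)$ are balanced.
\item[(I3)] Every cell that is heavy, or covered by a frozen block, has a decoy. Every heavy cell of a cloud is pinned. Substituting the options of the decoys in $P$ gives a nonzero polynomial.
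\item[(I4)] There are at most $u^8/2$ clouds, and at most $y^{12}/2$ pins and decoys.
\end{enumerate}
They hold at the empty clause with the empty configuration.

By Lemma~\ref{structure}(a), the support of a plain literal never contains two flipped points. This has two consequences. First, if $R$ is true, then no flipped point is in $Z(R)$. Second, the plain literals of $R$ stay true when we flip further points outside $Z(R)$, and when we undo flips outside the supports of the unusual literals.

Suppose that the current clause was derived by resolving on a variable $z$. A move has four steps.

\smallskip\noindent\emph{Step 1: preparing the answer.}
This step is needed only if $z$ is not idle and belongs to a block $\beta_0$ that is not frozen.

First give a decoy to each cell covered by $\beta_0$ that lacks one. By (I3), Lemma~\ref{addpin}(b) applies to these cells.

Next take the blocks $\beta\in\mathcal B(\{\beta_0\})\setminus\mathcal B(\mathcal F)$ in turn. Pin all unpinned cells of clouds that lie over $\beta$. These cells are not heavy and lie over no protected block, so the new pins flip no point of a protected block. Now regard $\beta$ as protected. As long as it is not balanced, give it a cloud of the required sign by Lemma~\ref{addcloud}, and pin the cells of this cloud that lie over protected blocks. None of these cells is heavy.

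Each such cloud changes the sum over $\beta$ by $2\varepsilon$. By Lemma~\ref{structure}(c), its term on any other protected block is zero. It flips no point of a frozen block. So $R$ remains true, and protected blocks that were balanced remain so. Finally, freeze $\beta_0$.

\smallskip\noindent\emph{Step 2: moving to a premise.}
The variable $z$ now has a value. We check below that the values of all positions in prefixes and frozen blocks are in range. Move to the premise that is falsified, and let $R'$ be its record. It consists of literals of $R$ and at most one new literal, and all of them are true.

All blocks of $\mathcal F(R')$ are frozen, hence ready and balanced. By Lemmas~\ref{wide} and~\ref{age}, $R'$ is not wide. The new literal blocks at most one option in each cell. So every super-heavy cell for $R'$ was heavy for $R$, and has a decoy. Since $R'$ is true, it blocks none of these decoys. By Lemma~\ref{poly} and (I3), $R'$ is not dense.

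\smallskip\noindent\emph{Step 3: new heavy cells.}
A cell $Q$ that is heavy for $R'$ but not for $R$ has at most $\theta_Qg$ options blocked by $R'$. Apply Lemma~\ref{addpin} with the record $R'$ to give it a decoy, if it has none, and to pin it in every cloud in which it is unpinned. A cell without a decoy is not covered by a frozen block, and an unpinned cell lies over no protected block. So the frozen blocks, and the sums over all protected blocks, are unchanged.

\smallskip\noindent\emph{Step 4: forgetting.}
Replace $\mathcal F$ by $\mathcal F(R')$. Keep the following objects, in this order, and delete all others:
\begin{enumerate}
\item the pins and decoys that flip a point of a frozen block or hit $U(R')$, and the decoys required by (I3);
\item for each block of $\mathcal B(\mathcal F)$, its own clouds and the objects that give a nonzero term on the whole block;
\item the cloud of each pin kept so far, and then all clouds of any block of which one cloud is kept;
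\item the pins of kept clouds in cells that are heavy for $R'$ or lie over a block that is still protected.
\end{enumerate}
Since $R'$ is true with at most $2y^{12}$ flipped points, $U(R')$ contains the supports of all its unusual literals. So $R'$ stays true. The blocks that are still protected stay ready, and the sums over the blocks of $\mathcal B(\mathcal F)$ do not change. Thus (I1)--(I3) hold for $R'$.

\smallskip\noindent\emph{The range of the values.}
Consider a maximal period during which a block $(e,i)$ is protected. At its start the block has no clouds, and none of its clouds is deleted during the period. Its nonzero terms on the whole block can disappear, but they cannot change in any other way, and no new ones appear.

The clouds that first balance the block have a common sign. By \eqref{small}, their total effect is $b_{e,i+1}-b_{e,i}+\delta$ with $|\delta|\le K/4$. Later clouds only compensate for terms that have disappeared, so the absolute values of their effects add up to at most $K/4$. Hence the block has at most $B+K/4\le w$ clouds.

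Using \eqref{small} once more, the value of each position in the block is within $3K/4$ of a convex combination of $b_{e,i}$ and $b_{e,i+1}$. Its absolute value is therefore at most $B+K-1<C$. The same bound holds in a prefix, which contains at most one flipped point.

\smallskip\noindent\emph{The number of objects.}
There are never more than $15W+1\le u$ frozen blocks, so $|\mathcal B(\mathcal F)|\le3u^5$. At most $h$ objects hit $U(R')$, by Lemma~\ref{age}. A ready block has $O(\log w)$ nonzero terms. By Lemma~\ref{structure}(d), Step~4 thus keeps $O(wu^6)$ clouds and $O(y^{12}/u)$ decoys.

The cells of a cloud have disjoint interiors, so at most $y^4+2$ of them lie over a given block. Hence Step~4 keeps $O(u^{16}y^4)=O(y^5)$ pins. This proves (I4). Steps~1 and~3 add at most $3wu^4$ clouds, $O(y^{10})$ decoys and $O(y^5)$ pins. So the bounds assumed in Lemmas~\ref{addpin} and~\ref{addcloud} hold throughout the move.

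\smallskip\noindent\emph{The end of the walk.}
The walk reaches a clause of the formula whose record $R$ is true. This clause is not of type (i), because position $(0,d)$ has value $0$. Suppose that it is of type (ii), on the positions $(m-1,d)$ and $(m,d)$.

Call a position \emph{fixed} if its index is at most $i_dL$ or its block is frozen. If both positions are fixed, then their values are $\sigma$ and $\sigma+x_{md}$ for some $\sigma$, since frozen blocks are balanced. If only one is fixed, define $\sigma$ so that this position has its value. If neither is fixed, take $\sigma\in\{0,1\}$ with the parity of $m-1$.

In all cases, $\sigma$ and $\sigma+x_{md}$ lie in $[-B-K,B+K]\subseteq[-C,C]$. At a position that is not fixed, $R$ mentions only idle variables. So the assignment that encodes $\sigma,x_{md},\sigma+x_{md}$ makes all of $R$ true, that is, it falsifies the clause. This contradicts the definition of the formula. \qed
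\end{proof}

\begin{proof}[of Theorem~\ref{main}]
A standard binary code has margin $K=\Omega(C)$, and a code with $O(\log C)$ bits has margin $K=\Omega(C/\log C)$. Let $w$ be the largest even integer with $c_0\log w\le K$. Then $w=2^{\Omega(K)}$, and $w\ge C$ for large $C$. Apply Proposition~\ref{prop}(a). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{tree}]
Let $K=\lfloor C/2\rfloor$, and choose $w=2^{\Omega(C)}$ as above. Suppose that there is a tree-like refutation with $S\le2^{w^{1/3}}$ clauses, all of them used. It mentions at most $S$ variables, and its initial clauses have at most $4C+3$ literals.

Ben-Sasson and Wigderson \cite{bsw} proved that a set of clauses with at most $r$ literals each, having a tree-like refutation of size $S$, has a refutation whose clauses have at most $r+\log_2S$ literals. We thus obtain a refutation with at most $2w^{1/3}$ literals per clause. It has at most $(2S+1)^{2w^{1/3}}\le2^w$ distinct clauses, which contradicts Proposition~\ref{prop}(b). \qed
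\end{proof}

\section{Conclusions}

We have shown that, with partial sums stored in binary, resolution needs doubly exponentially many steps to prove the Erd\H{o}s discrepancy theorem for a given bound $C$. The constant in the exponent is small, so the result is asymptotic and does not decide whether $C=3$ or $C=4$ is within practical reach.

Our bounds are in terms of $C$, and not of the size of the formula. Exhaustive search gives a refutation of size $2^{O(\mathcal E_1(C))}$. If $\mathcal E_1(C)\le2^{C^{O(1)}}$, as the growth rates suggested in \cite{erdos,tao} would imply, then Theorem~\ref{main} is superpolynomial in the size of the formula for $n=\mathcal E_1(C)$, and the shortest refutation has size $2^{2^{C^{\Theta(1)}}}$. We do not prove this bound on $\mathcal E_1(C)$.

Two cases remain open. For codes with one variable per state, which have no margin, we treat only tree-like resolution. For completely multiplicative sequences, a change at one prime affects all of its multiples, and our local changes are not available.

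\end{document}
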